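# A Randomized Approximation Scheme for Monroe Satisfaction under (Nearly) Structured Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winner determination for the Monroe rule stays NP-hard on single-peaked and on single-crossing rankings. We show that on both domains, maximizing total satisfaction admits a randomized polynomial-time approximation scheme, for arbitrary nonnegative utilities consistent with the preferences. The committee size and the Monroe quotas are met exactly. The scheme works for all instances of bounded *sharing width*, a parameter that we introduce, and does not need to know the underlying structure. For fixed accuracy, it extends to a fixed-parameter algorithm in the number of voters and alternatives that violate the structure. In contrast, exact winner determination is W[1]-hard in the number of such alternatives, which settles a question of Chen, Hatschka, and Simola. For voter-dependent utilities consistent with two-dimensional Euclidean preferences, maximizing satisfaction is APX-hard.

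## 1 Introduction

A multi-winner election asks for $k$ alternatives that represent a given electorate. The rules of Chamberlin and Courant (CC) and of Monroe [14] both assign each voter to a committee member so as to make the voters as satisfied as possible. Monroe's rule also demands that all members have equally many voters, up to rounding.

Both rules are NP-hard, but they respond differently to structure in the preferences. On single-peaked (SP) and single-crossing (SC) profiles, CC becomes polynomial [4, 20]. Monroe remains NP-hard on SC rankings with Borda scores [20], and on SP rankings with general scores [4]. The positive results for it mainly concern approval ballots. Betzler et al. [4] solve the SP approval case, and Chen, Hatschka, and Simola [7] solve the SC approval case. The latter authors also give XP algorithms for profiles that become SP or SC after deleting $t$ alternatives, and ask whether these can be made fixed-parameter tractable (FPT).

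This leaves a basic question: how much does structure help the Monroe rule when voters have more than two levels of satisfaction? Without any structure, Skowron et al. [19] approximate the optimal satisfaction within $1-1/e$ for every scoring function, and within $0.715-\varepsilon$ for Borda. We know of no better published guarantee for SP or SC rankings.

**Our contributions.** We show that on these domains the Monroe optimum can be approximated arbitrarily well. In Section 3 we give a randomized polynomial-time approximation scheme (PTAS) for all instances of bounded sharing width and all nonnegative utilities. It tolerates up to $\zeta k$ arbitrary voters and alternatives, where $\zeta>0$ depends on the width and the accuracy. It is given neither an axis nor the outliers. The degree of its running time is very large, so this is a classification result rather than a practical method.

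The algorithms for CC exploit that each member represents a contiguous block of voters. This fails for Monroe [7, 20]. Our substitute concerns suitably smoothed fractional assignments. We show that the large entries of any two such assignments decompose simultaneously into blocks of constant size, after removing few alternatives. The small entries have no such structure, but they are concentrated under random sampling. A linear program treats both kinds of entries together.

In Section 4 we extend the scheme to any number $t$ of outliers, in time FPT in $t$. We also answer the question of Chen et al. in the negative, and show that the scheme does not extend to the plane. Table 1 gives an overview.

| Preference structure | Exact optimum | $(1-\varepsilon)$-approximation |
|---|---|---|
| SP on a line or circle | NP-hard [4] | **PTAS** (T1) |
| SC on a line or tree | NP-hard, even for Borda [20] | **PTAS** (T1) |
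| SP or SC after deleting $t$ voters | NP-hard for $t=0$ | **FPT in $t$** (T2) |
| SP or SC after deleting $t$ alternatives | **W[1]-hard, even for approvals** (T3) | **FPT in $t$** (T2) |
| Euclidean in the plane | NP-hard | **APX-hard** (T4) |

*Table 1: Maximizing Monroe satisfaction for arbitrary utilities consistent with the preferences. Bold entries are proved here. The algorithms are randomized, and $\varepsilon$ is fixed.*

**Related techniques.** Comparing two solutions through small separators is the method behind the local search schemes for uncapacitated covering of Mustafa and Ray [15] and Chaplick et al. [6]. Spreading out a matching by regularization appears, with entropy, in Agrawal et al. [1]. Rounding in small random steps is in the spirit of Rödl's nibble [17]. Sharing width is modeled on mim-width [21]. Our treatment of small committees adapts to capacities the idea that bounded VC-dimension gives parameterized schemes for maximum coverage [3, 5]. For the different objective of capacitated clustering in doubling metrics, Cohen-Addad [9] gives a quasi-polynomial scheme.

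## 2 Preliminaries

We write $z^+=\max\{z,0\}$, and $\mathbf 1_S$ for the indicator vector of $S$.

**The Monroe rule.** An *instance* $I$ consists of a set $V$ of $n$ voters, a set $C$ of $m$ alternatives, a committee size $1\le k\le\min\{n,m\}$, and rational utilities $u_{vc}\ge0$. Put $L=\lfloor n/k\rfloor$ and $q=n-kL$. A *proportional assignment* maps $V$ onto $k$ alternatives, of which $q$ receive $L+1$ voters and the others receive $L$. Its *satisfaction* is the sum of the voters' utilities for their representatives. The maximum is $\mathrm{OPT}$, which we assume to be positive. We often use $L+1\le 2L$.

The utilities are *consistent* with a preference profile if $c\succeq_v c'$ implies $u_{vc}\ge u_{vc'}$. Examples are Borda scores, all other nonnegative positional scores, and approval scores. Different voters may use different scales.

**Structured preferences.** Rankings are *SP on a circle* [16] if the alternatives can be placed on a circle so that every prefix of every ranking is an arc. This includes ordinary SP rankings.

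Rankings are *SC on a tree* [8] if the voters form a tree in which, for all $c,c'$, those preferring $c$ to $c'$ induce a subtree or the empty set. Ordinary SC is the case of a path.

An approval profile is *voter-candidate interval* (VCI) [11] if voters and alternatives can be given real intervals so that approval means intersection. This includes the SP and SC approval profiles.

**Definition 1 (Sharing width).** Let $c\in S\subseteq C$. A voter $v$ is a *witness* for $c$ in $S$ if $u_{vc}>u_{vc'}$ for all $c'\in S\setminus\{c\}$. A bipartition of $V$ *shares* $S$ if every member of $S$ has a witness on each side.

An instance has *sharing width at most* $w\ge1$ if there is a rooted binary tree with leaf set $V$ such that no bipartition defined by an edge shares a set of size greater than $w$. It is *$(w,t)$-structured* if this holds after deleting at most $t$ voters and alternatives in total.

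**Proposition 1.** *Consistent utilities have sharing width at most $1$ on profiles that are SC on a tree or VCI, and at most $5$ on profiles that are SP on a circle.*

*Proof.* For SC on a tree, root the tree. Replace each vertex $v$ by a binary tree that joins a leaf for $v$ to the trees built for its children. For each resulting bipartition, some voter lies on all paths of the original tree between the two sides. The voters who rank $c$ first within $S$ induce a subtree. If $S$ is shared, that one voter therefore ranks every $c\in S$ first within $S$, so $|S|\le1$.

In the other cases we order the voters and use a caterpillar. A bipartition that separates a single voter shares no set of size two, so only prefixes of the order matter.

For VCI, order the voters by left endpoint. Suppose that $\{c,c'\}$ is shared. Neither interval contains the other, so say that the interval of $c$ starts and ends first. Witnesses for $c'$ start after the interval of $c$ ends, and witnesses for $c$ do not. Thus all witnesses for $c$ precede all witnesses for $c'$, a contradiction.

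For a circle, number the alternatives $1,\dots,m$ around it and order the voters by top choice. For some $j$, the prefix has its tops in $[1,j]$ and the suffix has its tops in $[j,m]$. Let $S$ be shared. Each $c\in S$ with $c>j$ is joined to $[1,j]$ by an arc avoiding the rest of $S$. So there are at most two such $c$, and likewise at most two with $c<j$. ∎

## 3 Monroe for bounded sharing width

Fix $w$ and a small $\delta\le1/10$ with $1/\delta$ an integer, and put $\gamma=\delta^2$. Throughout this section, $O(\cdot)$ hides only absolute constants. We assume that $k$ exceeds a sufficiently large constant depending on $w$ and $\delta$.

The algorithm repeatedly improves a proportional assignment. Sections 3.1 and 3.2 develop the block structure, Section 3.3 finds a direction of improvement, and Section 3.4 takes a step in that direction.

### 3.1 Additional definitions

For a rational *capacity vector* $b\ge0$ indexed by $C$, a nonnegative $V\times C$ matrix $x$ is *$b$-feasible* if its row sums are at most $1$ and each column $c$ sums to at most $b_c$. Let $F(b)$ be the maximum of $u\cdot x$ over these matrices. Put
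$$\mathrm{size}(b)=|\mathrm{supp}\,b|,\qquad \mathrm{ex}(b)=\sum_c(b_c-L)^+ .$$
For $B\subseteq C$, let $x_B$ be the restriction of $x$ to the columns in $B$, and let $b^{-B}$ be $b$ with its entries in $B$ set to zero.

The function $F$ is monotone and concave. It is also submodular:
$$F(b\vee b')+F(b\wedge b')\le F(b)+F(b').$$
This is Shapley's theorem [18] that the value of an assignment problem is submodular in the objects available on one side, applied after splitting voters and capacities into equal units.

**Definition 2 (Scales).** For $\beta,\eta\in(0,1]$ put
$$r=2\Big\lceil \frac{10^6w}{\beta^3\gamma^4\eta^3}\Big\rceil,\qquad \xi=\frac{\delta^8}{r},\qquad \eta'=\frac{\eta\xi}{2r}.$$
Let $\eta_1=1$ and $\eta_{i+1}=\eta_i'$. The *scales of $\beta$* are the tuples $(\eta,r,\xi,\eta')$ with $\eta\in\{\eta_1,\dots,\eta_{1/\gamma}\}$. Put $\Psi(\beta)=\beta\eta_{1+1/\gamma}/8$.

The intervals $(\eta',\eta)$ of different scales are disjoint, and every scale satisfies
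$$\Psi(\beta)\le \frac{\beta\eta\xi}{16r}.\tag{1}$$

A few members may carry most of the satisfaction. We therefore keep a small set of alternatives available whose presence makes all other small sets dispensable.

**Definition 3 (Reserve).** Given $\beta$ and $G\subseteq C$, call $B\subseteq C\setminus G$ *small* if $|B|\le\lceil\beta k\rceil$. The set $G$ is a *$\beta$-reserve* if $|G|\le\Psi(\beta)k$ and, for all small $B$,
$$F(L\mathbf 1_G+2L\mathbf 1_B)-F(L\mathbf 1_G)\le\gamma^2\mathrm{OPT}.$$

Let $G$ be a $\beta$-reserve, let $B$ be small, and let $L\mathbf 1_G\le b\le 2L\mathbf 1_C$. Submodularity, applied to $b^{-B}$ and $L\mathbf 1_G+b|_B$, gives
$$F(b)-F(b^{-B})\le\gamma^2\mathrm{OPT}.\tag{2}$$
This remains true, with the same right-hand side, if the utilities outside $G\cup B$ are changed.

**Definition 4 (Smoothing).** Consider a proportional assignment of positive satisfaction. Let $b$ be the coordinatewise maximum of its load vector and $L\mathbf 1_G$. Let $u'$ equal $u$ on $G$ and $(1-\gamma)u$ elsewhere, and put $\theta=\gamma^2F(b)/n$. The *smoothing* of the assignment is the pair $(b,x)$, where $x$ is the $b$-feasible matrix maximizing
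$$u'\cdot x-\tfrac\theta2\|x\|_2^2 .$$

This is a convex quadratic program, so it can be solved exactly in polynomial time [13].

### 3.2 Technical lemmas

**Lemma 1.** *If $b\le (L+1)\mathbf 1_C$, $\mathrm{size}(b)\le k$ and $\mathrm{ex}(b)\le q$, then a proportional assignment of satisfaction at least $F(b)$ can be found in polynomial time.*

*Proof.* Extend the support of $b$ to $k$ alternatives. Let each voter send at most one unit to them. Each of them may pass $L$ units to a sink, and one more unit through a common node of capacity $q$. Every $b$-feasible matrix is such a flow. Take an integral flow of maximum utility and fill the remaining seats arbitrarily. ∎

In particular $F(L\mathbf 1_G)\le\mathrm{OPT}$, so every smoothing has $F(b)\le2\,\mathrm{OPT}$.

**Lemma 2.** *There is $\zeta=\zeta(w,\delta)>0$ such that we can compute in polynomial time a number $\beta$ with $\Psi(\beta)\ge\zeta$ and a $\beta$-reserve. The number $\beta$ comes from a finite list depending only on $w$ and $\delta$.*

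*Proof.* Put $J=4/\gamma^2$, $\beta_J=1/4$, $\beta_{j-1}=\Psi(\beta_j)/4$, and $\zeta=\beta_0$. We may assume $k\ge1/\zeta$.

Run the greedy algorithm for the submodular function $f(W)=F(L\mathbf 1_W)$ in $J$ phases, with $\lceil\beta_jk\rceil$ steps in phase $j$. Let $G_j$ be the set after phase $j$, with $G_0=\emptyset$. Then $|G_j|\le4\beta_jk\le k$, so $f(G_J)\le\mathrm{OPT}$. The phase $j$ with the least increase therefore has increase $\Delta\le\mathrm{OPT}/J$. Take $\beta=\beta_j$ and $G=G_{j-1}$, so that $|G|\le\Psi(\beta)k$.

After phase $j$, every alternative has marginal value at most $\Delta/\lceil\beta k\rceil$. Hence $f(G\cup B)-f(G)\le2\Delta$ for small $B$. By concavity, doubling the capacities on $B$ raises this bound to at most $4\Delta\le\gamma^2\mathrm{OPT}$. ∎

We fix $\beta$ and $G$ from now on.

**Lemma 3.** *Every smoothing $(b,x)$ has the following properties.*

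1. *$u\cdot x\ge F(b)-3\gamma\,\mathrm{OPT}$.*
2. *$u\cdot x_B\le2\gamma\,\mathrm{OPT}$ for every small $B$.*
3. *Let $\eta\in(0,1]$. All but $\beta k/8$ members of $\mathrm{supp}\,b\setminus G$ can be split into at most $33/(\beta\gamma^2\eta)$ classes with the following property. If $x_{vc}\ge\eta$, then at most $2/\eta$ members $c'$ of the class of $c$ have $u_{vc'}\ge u_{vc}$.*

*Proof.* Let $F'$ be $F$ for the utilities $u'$. The quadratic term is always at most $\theta n/2\le\gamma^2\mathrm{OPT}$. So $u'\cdot x\ge F'(b)-\gamma^2\mathrm{OPT}$, which gives the first claim.

For the second, let $u''$ equal $u$ on $G\cup B$ and $u'$ elsewhere, with value function $F''$. By (2),
$$u'\cdot x+\gamma\,u\cdot x_B\le F''(b)\le F''(b^{-B})+\gamma^2\mathrm{OPT}\le F'(b)+\gamma^2\mathrm{OPT}\le u'\cdot x+2\gamma^2\mathrm{OPT}.$$

For the third, the optimality conditions give multipliers $\pi_v,p_c\ge0$ with
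$$x_{vc}=(u'_{vc}-\pi_v-p_c)^+/\theta\qquad(c\in\mathrm{supp}\,b),$$
where $p_c>0$ only if column $c$ is full. Thus $L\sum_cp_c\le u'\cdot x\le F(b)$, and so $\sum_cp_c/\theta\le2k/\gamma^2$. At most $\beta k/8$ alternatives have $p_c/\theta>16/(\beta\gamma^2)$. Group the others outside $G$ by cutting the range of $p_c/\theta$ into intervals of length $\eta/2$.

Within a class, $x_{vc}\ge\eta$ and $u_{vc'}\ge u_{vc}$ imply $x_{vc'}\ge\eta/2$. A row has at most $2/\eta$ such entries. ∎

The next lemma replaces the contiguous block property. It is the only place in this section where the structure of the preferences enters.

**Lemma 4.** *Let the instance be $(w,t)$-structured with $t\le\zeta k$. Fix a scale and two smoothings $(b,x)$ and $(b^*,x^*)$. Put*
$$T=(\mathrm{supp}\,b\cup\mathrm{supp}\,b^*)\setminus G,\qquad H(c)=\{v: x_{vc}\ge\eta\text{ or }x^*_{vc}\ge\eta\}.$$
*There is a set $B_0\subseteq T$ with $|B_0|\le\beta k/2$, and a partition of $T\setminus B_0$ into blocks of size at most $r$, such that $H(c)\cap H(c')=\emptyset$ whenever $c$ and $c'$ lie in different blocks.*

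*Proof.* Put into $B_0$ the at most $\beta k/4$ exceptions from Lemma 3(3) for the two smoothings. Add the deleted alternatives in $T$, and each $c\in T$ such that $H(c)$ contains a deleted voter. A voter lies in at most $2/\eta$ sets $H(c)$, so by (1) this adds at most $2t/\eta\le\beta k/8$ alternatives.

Give each remaining alternative the pair of its classes as its *type*, with an extra label for being outside a support. There are at most $(34/(\beta\gamma^2\eta))^2$ types.

Take the tree of Definition 1 for the instance after deletion. Say that $c$ *crosses* an edge if $H(c)$ meets both sides. Suppose that $N$ alternatives of one type cross an edge. For each such $c$, choose a voter of $H(c)$ on each side. Join $c$ to every other one of the $N$ alternatives that one of these two voters values at least as much as $c$.

By Lemma 3(3), this graph has average degree at most $8/\eta$. By Turán's theorem it has an independent set of size at least $N\eta/9$. That set is shared, so $N\le9w/\eta$. Summing over types, at most $\beta r/32$ alternatives cross any edge.

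For each remaining $c$ with $H(c)\ne\emptyset$, put a token on one voter of $H(c)$. There are at most $2k$ tokens, and at most $2/\eta\le r/2$ on each leaf. Going upward, cut the edge above a node whenever its remaining subtree holds at least $r/2$ tokens. This cuts at most $4k/r$ edges and leaves at most $r$ tokens in each component.

Add to $B_0$ the at most $\beta k/8$ alternatives that cross a cut edge. Every remaining nonempty set $H(c)$ now lies in one component, and we form one block per component. Alternatives with $H(c)=\emptyset$ become singleton blocks. ∎

### 3.3 The linear program

**Intuition.** We would like to replace a $\delta$-fraction of the current solution by a $\delta$-fraction of an optimal one. We can switch the blocks of Lemma 4 independently, provided that the small entries average out. Since we do not know the blocks, we optimize over fractional combinations of all changes that involve at most $r$ alternatives.

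**Sources.** Fix the smoothing $(b,x)$ of the current assignment and a scale. Let $A=\mathrm{supp}\,b\setminus G$. Obtain $\bar x$ from $x$ by deleting the entries in $(\eta',\eta)$ and multiplying by $1-\gamma$. We split each voter $v$ into *sources*, which inherit the utilities of $v$.

- For each $a\in A$ with $x_{va}\ge\eta$, there is a *bound source* $\sigma=(v,a)$, with *anchor* $a$ and mass $\mu_\sigma=\bar x_{va}$.
- There is one *loose source*, also called $v$. It has the remaining mass $\mu_v\ge\gamma$, so that the masses sum to $1$.

Let $\ell_{va}=0$ if $(v,a)$ is a bound source, and $\ell_{va}=\bar x_{va}$ otherwise. Then $\sum_a\ell_{va}\le\mu_v$, and $\ell_{va}\le\eta'$ for $a\in A$.

**Moves.** A *move* $M$ consists of a set $S$ of alternatives, capacities $b^M$ on $S$, and nonnegative numbers $y^M_{\sigma c},z^M_{\sigma c}$ for all sources $\sigma$ and all $c\in S$. We write $c\in M$ for $c\in S$, and $y^M_\sigma,z^M_\sigma$ for the sums over $c$. The *direct* fraction $y^M_{\sigma c}$ is taken by $c$ when the move is made. The *deferred* fraction $z^M_{\sigma c}$ is an offer, used when another move releases $\sigma$. We require:

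- **(M1)** $\sum_\sigma\mu_\sigma(y^M_{\sigma c}+z^M_{\sigma c})\le b^M_c$ for all $c\in S$.
- **(M2)** $y^M_\sigma\le1-\delta$ for all $\sigma$. Also $z^M_\sigma=0$ unless $\sigma$ is bound with anchor outside $S$.
- **(M3)** $\sum_{\sigma\text{ with anchor }a}\mu_\sigma z^M_{\sigma c}\le2\xi L$ for all $a\in A$ and $c\in S$.

A *reserve move* has $S=G$ and $b^M\in[L,L+1]^G$. An *ordinary move* has $S\subseteq C\setminus G$, $1\le|S|\le r$ and $b^M\in\{0,L,L+1\}^S$, and also satisfies:

- **(M4)** $z^M_\sigma\le\xi$ for all $\sigma$, and $\sum_v\ell_{va}y^M_v\le\xi L$ for all $a\in A\cup G$.

For $a\in A$, the *closing move* has $S=\{a\}$ and all its numbers zero.

**Plans.** A *plan* consists of one reserve move $M_0$ with weight $\lambda_{M_0}=1$, and finitely many ordinary moves with weights $\lambda_M\ge0$, such that:

- **(P1)** $\sum_M\lambda_M(y^M_\sigma+z^M_\sigma)\le1$ for all $\sigma$.
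- **(P2)** $\sum_{M\ni c}\lambda_M\le1$ for all $c\notin G$, with equality for $c\in A$.
- **(P3)** $\sum_{M\ne M_0}\lambda_M\,\mathrm{size}(b^M)\le(1-\delta)k$ and $\sum_M\lambda_M\,\mathrm{ex}(b^M)\le(1-\delta)q$.

Its *profit* is $\mathrm{gain}-\mathrm{fee}$, where
$$\mathrm{gain}=\sum_{M,\sigma,c}\lambda_M\mu_\sigma u_{\sigma c}(y^M_{\sigma c}+z^M_{\sigma c}),\qquad \mathrm{fee}=\sum_{\sigma=(v,a)}\ \sum_{M\not\ni a}\lambda_M\mu_\sigma u_{va}\,y^M_\sigma .$$
The fee pays for taking a bound source without touching its anchor. By (P1), $\mathrm{fee}\le u\cdot\bar x\le2\,\mathrm{OPT}$. Closing moves give a plan of profit zero.

A plan of maximum profit can be found in polynomial time. Ordinary moves with the same pair $(S,b^M)$ can be replaced by their weighted average, and there are at most $r(3m)^r$ such pairs. All conditions are linear in the variables $\lambda_M$, $\lambda_My^M$, $\lambda_Mz^M$ and $b^{M_0}$.

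**Lemma 5.** *Let the instance be $(w,t)$-structured with $t\le\zeta k$, and let the current assignment have satisfaction $s$. For some scale, $u\cdot\bar x\ge s-O(\delta^2)\mathrm{OPT}$ and some plan has profit at least $(1-O(\delta))\mathrm{OPT}$.*

*Proof.* Let $(b^*,x^*)$ be the smoothing of an optimal assignment. For one of the $1/\gamma$ scales, the entries of $x$ and $x^*$ in $(\eta',\eta)$ have total utility at most $4\gamma\,\mathrm{OPT}$. Fix that scale, and obtain $\hat x$ by deleting these entries from $x^*$. Lemma 3(1) gives the claim about $\bar x$, as well as $u\cdot\hat x\ge(1-7\gamma)\mathrm{OPT}$.

Take $B_0$ and the blocks from Lemma 4. Let $B_1$ consist of the $a\in A$ such that
$$\sum_{\sigma=(v,a)}\mu_\sigma\hat x_{vg}>2\xi L\quad\text{for some }g\in G.$$
Each column of $\hat x$ sums to at most $2L$, so $|B_1|\le|G|/\xi$.

We create a move for each block $S$ and for $S=G$. In it, every $c\in S$ receives the fraction $(1-\delta)\hat x_{vc}$ of every source of $v$.

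- The move of a block $S$ has capacities $b^*|_S$ and weight $1-\delta$. A fraction is deferred if its source is bound with anchor outside $S$ and $\hat x_{vc}\le\eta'$. Otherwise it is direct.
- The reserve move has capacities $L+(1-\delta)(b^*_g-L)$. A fraction is deferred if its source is bound with anchor outside $B_1$. Otherwise it is direct.

Conditions (M1) and (M2) are immediate. The reserve move satisfies (M3) by the definition of $B_1$. For a block we have $z^M_\sigma\le r\eta'\le\xi$, which also implies (M3). For $a\in A$, the sum in (M4) is at most $\eta'\cdot2rL\le\xi L$.

For $a\in G$, the sums in (M4) add up to at most $2L$ over all blocks. So at most $2|G|/\xi$ blocks violate (M4). Discard their moves, and let $B_2$ be the union of these blocks. Add closing moves to reach equality in (P2) on $A$. Conditions (P1)–(P3) now hold.

By (1), the set $B=B_0\cup B_1\cup B_2$ has size at most $\beta k/2+3r|G|/\xi\le\beta k$. Lemma 3(2) therefore gives
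$$\mathrm{gain}\ge(1-\delta)^2(u\cdot\hat x-u\cdot x^*_B)\ge(1-O(\delta))\mathrm{OPT}.$$

Suppose that a source $(v,a)$ incurs a fee in some move. If this is the reserve move, then $a\in B_1$. Otherwise $v\in H(a)\cap H(c)$ for some $c$ in a block that does not contain $a$, so $a\in B_0$. By (P1) and Lemma 3(2), $\mathrm{fee}\le u\cdot x_B\le2\gamma\,\mathrm{OPT}$. ∎

### 3.4 Rounding a plan

The next lemma holds for every instance, structured or not.

**Lemma 6.** *From a plan of profit $P\ge0$ we can compute, in randomized polynomial time, a proportional assignment with expected satisfaction at least*
$$(1-\delta)\,u\cdot\bar x+\delta(1-O(\delta))P-O(\delta^2)\mathrm{OPT}.$$

*Proof.* **Step 1: Sampling.** Independently for each ordinary move $M$, draw a Poisson number $X_M$ of copies, with mean $\delta\lambda_M$. Put $X_{M_0}=\delta$. For $c\notin G$, let $N_c$ be the number of drawn copies containing $c$. It is Poisson with mean at most $\delta$, and exactly $\delta$ for $c\in A$. Define
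$$b'_c=\begin{cases}(1-\delta)b_c+\delta b^{M_0}_c&\text{if }c\in G,\\ b_c&\text{if }c\notin G,\ N_c=0,\\ \max\{b^M_c: M\ni c,\ X_M>0\}&\text{if }c\notin G,\ N_c>0.\end{cases}$$

We use two variance bounds. A *linear form* is a nonnegative constant plus a nonnegative combination of the Poisson variables. If all coefficients of a linear form $Y$ are at most $\alpha$, then
$$\operatorname{Var}Y\le\alpha\,\mathbb EY.\tag{3}$$

Next, put $\omega_a=e^\delta\mathbf 1[N_a=0]$ for $a\in A$, and $\omega_g=1$ for $g\in G$. These variables have mean $1$. For $a,a'\in A$, let $\lambda(a,a')$ be the total weight of the moves containing both. Then
$$\operatorname{Cov}(\omega_a,\omega_{a'})=e^{\delta\lambda(a,a')}-1\le2\delta\lambda(a,a'),\qquad \sum_{a'}\lambda(a,a')\le r.$$
So for $0\le\alpha_a\le\alpha$,
$$\operatorname{Var}\sum_{a\in A}\alpha_a\omega_a\le2\delta r\alpha\sum_{a\in A}\alpha_a.\tag{4}$$

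**Step 2: Restoring the quotas.** We have $\mathrm{size}(b')\le|G|+Z_1$ and $\mathrm{ex}(b')\le Z_2$, where
$$Z_1=\sum_{a\in A}\mathbf 1[N_a=0]+\sum_{M\ne M_0}X_M\,\mathrm{size}(b^M),$$
$$Z_2=\sum_{a\in A}(b_a-L)\mathbf 1[N_a=0]+(1-\delta)\,\mathrm{ex}(b|_G)+\sum_MX_M\,\mathrm{ex}(b^M).$$
Since $e^{-\delta}+\delta(1-\delta)\le1$, condition (P3) gives $\mathbb EZ_1\le k$ and $\mathbb EZ_2\le q$. Both variances are $O(rk)$ by (3) and (4).

Also $|G|\le k$ and $\mathrm{ex}(b'|_G)\le q$. So we can meet the conditions of Lemma 1 by removing at most
$$|G|+(Z_1-k)^++(Z_2-q)^++1$$
alternatives outside $G$. For large $k$, this number has expectation at most $\beta k$. Applying (2) in batches of $\lceil\beta k\rceil$ bounds the expected loss by $2\gamma^2\mathrm{OPT}$.

The algorithm outputs the assignment given by Lemma 1. It remains to bound $\mathbb EF(b')$ from below, which we do by exhibiting a $b'$-feasible matrix.

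**Step 3: Tentative flows.** For a bound source $\sigma$ with anchor $a$, put
$$D_\sigma=\sum_{M\not\ni a}X_My^M_\sigma,\qquad \rho_\sigma=\sum_{M\ni a}\lambda_M(1-y^M_\sigma),\qquad R_\sigma=\frac1{\delta\rho_\sigma}\sum_{M\ni a}X_M(1-y^M_\sigma).$$
By (M2), (P1) and (P2),
$$\rho_\sigma\ge\delta,\qquad \mathbb ER_\sigma=1,\qquad \mathbb ED_\sigma\le\delta,\qquad \sum_M\lambda_Mz^M_\sigma\le\rho_\sigma .$$
For a loose source $v$, let $D_v$ be $\sum_MX_My^M_v$ plus the nonnegative constant that makes $\mathbb ED_v=\delta$.

We send the following flows.

- *Old flows.* A bound source $\sigma$ sends $\mu_\sigma(1-D_\sigma)^+\mathbf 1[N_a=0]$ to its anchor $a$. A loose source $v$ sends $\ell_{va}(1-D_v)^+\omega_a$ to each $a\in A\cup G$.
- *Direct flows.* For each $M$, source $\sigma$ sends $X_M\mu_\sigma y^M_{\sigma c}$ to $c$. If $\sigma$ has an anchor $a\notin M$, this amount is multiplied by $\mathbf 1[N_a=0]$.
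- *Deferred flows.* For each $M$, a bound source $\sigma$ sends $X_M\mu_\sigma z^M_{\sigma c}R_\sigma$ to $c$.

For a bound source, $D_\sigma$ is independent of $N_a$. For a loose source, conditioning on $N_a=0$ only omits terms from $D_v$, so $\mathbb E[(1-D_v)^+\omega_a]\ge1-\delta$. Hence the old flows have expected utility at least
$$(1-\delta)\,u\cdot\bar x-\delta\cdot\mathrm{fee}.$$
In each of the other flows the random factors are independent. Their expected utility is thus at least $\delta e^{-\delta}\cdot\mathrm{gain}$.

**Step 4: Making the flows feasible.** Expand the direct and deferred flows into *pieces*, one for each drawn copy, or pair of drawn copies, that produces them. These copies are the *parents* of the piece. The reserve move does not count as a parent, so a piece has zero, one or two parents. Two parents are always copies of different moves, by (M2).

Cancel a piece if its target lies in a drawn copy that is not one of its parents. Then define the relative overloads
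$$o_\sigma=(\text{outflow of }\sigma/\mu_\sigma-1)^+,\qquad o_c=(\text{inflow of }c/b'_c-1)^+ .$$
No flow enters an alternative with $b'_c=0$. Divide each flow from $\sigma$ to $c$ by $1+\max\{o_\sigma,o_c\}$. The result is $b'$-feasible, and the division costs each flow at most the fraction $o_\sigma+o_c$.

Poisson variables satisfy
$$\mathbb E[X_M\,h(X)]=\delta\lambda_M\,\mathbb E[h(X+\mathbf 1_{\{M\}})]$$
for every bounded function $h$. To compute the expected loss of a piece, we may therefore take the sample to be its parents together with an independent *fresh* sample.

We show that old flows meet expected overload $O(\delta^2)$, and that pieces lose an expected fraction $O(\delta)$.

**Step 5: Overload at sources.** Each $D_\sigma$ is a constant of at most $\delta$ plus jumps $d_i\le1-\delta$, one per drawn copy. For numbers $s_i\in[0,1]$ we have $\sum_is_i-1\le\sum_{i<j}s_is_j$. Applying this to $s_i=d_i/(1-\delta)$ gives
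$$\mathbb E(D_\sigma-1)^+\le\frac{\mathbb E\sum_{i<j}d_id_j}{1-\delta}\le\frac{\delta^2}{2(1-\delta)}\le\delta^2.\tag{5}$$
With one parent added, $(D_\sigma-1)^+$ is at most the fresh value of $D_\sigma$, so its mean is at most $\delta$.

*(a) A loose source $v$.* Put $T_v=\sum_a\ell_{va}\omega_a$. The outflow is at most $\mu_vD_v+(1-D_v)^+T_v$, so
$$o_v\le(D_v-1)^++(T_v/\mu_v-1)^+ .$$
We have $\mathbb ET_v\le\mu_v$ and $\mu_v\ge\delta^2$. By (4), $\operatorname{Var}T_v\le2r\eta'\le\delta^8$. Thus $\mathbb Eo_v\le2\delta^2$. A piece leaving $v$ has at most one parent, and adding it cannot increase $T_v$. With the parent, $\mathbb Eo_v=O(\delta)$.

*(b) A bound source whose anchor $a$ has $N_a=0$.* Here $o_\sigma\le(D_\sigma-1)^+$, and the same two bounds follow. This case covers the old flow and the direct pieces of moves that avoid $a$.

*(c) A piece from a bound source with a parent $M'$ containing the anchor $a$.* With probability at least $1-\delta$, no fresh copy contains $a$. The outflow is then at most
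$$\mu_\sigma\Big(y^{M'}_\sigma+(1-y^{M'}_\sigma)\frac{Y}{\delta\rho_\sigma}\Big),\qquad\text{where } Y=\sum_MX_Mz^M_\sigma .$$
On the fresh sample, $Y$ has mean at most $\delta\rho_\sigma$. Its variance is at most $\xi$, by (M4) and (3). The other parent adds at most $\xi$. The expected fraction lost at the source is therefore at most $\delta+(\sqrt\xi+\xi)/\delta^2=O(\delta)$.

**Step 6: Overload at alternatives.** For $a\in A\cup G$, put $\ell_a=\sum_v\ell_{va}$ and
$$Q_a=\sum_v\ell_{va}(1-D_v)^+=\ell_a-\sum_v\ell_{va}D_v+\sum_v\ell_{va}(D_v-1)^+ .$$
The middle sum is a linear form with mean $\delta\ell_a$. Its coefficients are at most $\xi L$, by (M4). So (3) and (5) give
$$\mathbb E\big(Q_a-(1-\delta)\ell_a\big)^+=O(\delta^2L).\tag{6}$$
Adding parents cannot increase $Q_a$. For $a\in A$, the bound also holds conditionally on $N_a=0$. Indeed, this condition lowers the mean of the linear form by at most $\delta\xi L$, and it increases neither its variance nor the last sum.

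For $c\in M$, put $Y_{M,c}=\sum_\sigma\mu_\sigma z^M_{\sigma c}R_\sigma$. This is a linear form with mean $\sum_\sigma\mu_\sigma z^M_{\sigma c}\le2L$. By (M3), its coefficients are at most $2r\xi L/\delta^2=2\delta^6L$. By (M1) and (3), even with two parents added,
$$\mathbb E\Big(\sum_\sigma\mu_\sigma y^M_{\sigma c}+Y_{M,c}-b^M_c\Big)^+=O(\delta^3L).\tag{7}$$

*(d) An alternative $a\in A$ with $N_a=0$.* It receives only old flow: at most $b_a-\ell_a$ from bound sources, and $e^\delta Q_a$ from loose ones. Since $e^\delta(1-\delta)\le1$, inequality (6) gives $\mathbb E[o_a\mid N_a=0]=O(\delta^2)$.

*(e) An alternative $g\in G$.* Its inflow is at most $Q_g+\delta(\sum_\sigma\mu_\sigma y^{M_0}_{\sigma g}+Y_{M_0,g})$. By (6) and (7), $\mathbb Eo_g=O(\delta^2)$, with or without parents.

*(f) The target $c$ of a nonzero piece of an ordinary move $M$.* Here $b'_c\ge b^M_c\ge L$, and $c$ receives no old flow. With probability at least $1-\delta$, no fresh copy contains $c$, and the piece is not cancelled. Assume this event.

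If $M$ is the only parent containing $c$, then (7) bounds the overload. If both parents contain $c$, the only pieces that survive at $c$ have these two parents. Their total size is at most $4\delta^6L$, so there is no overload. In either case, the expected fraction lost at $c$ is $O(\delta)$.

**Step 7: Summation.** The old flow on a pair $(v,a)$ is at most $2\bar x_{va}$, and it vanishes unless $a\in G$ or $N_a=0$. By (a), (b), (d) and (e), old flows lose $O(\delta^2)\mathrm{OPT}$ in expectation. The pieces lose $O(\delta^2)\cdot\mathrm{gain}$. Hence
$$\mathbb EF(b')\ge(1-\delta)\,u\cdot\bar x-\delta\cdot\mathrm{fee}+\delta(1-O(\delta))\,\mathrm{gain}-O(\delta^2)\mathrm{OPT}.$$
The lemma follows because $\mathrm{gain}=P+\mathrm{fee}$ and $\mathrm{fee}\le2\,\mathrm{OPT}$.

Finally, the Poisson vector can be sampled in polynomial time within total variation distance $\delta^2$. This costs at most another $\delta^2\mathrm{OPT}$. ∎

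**Theorem 1.** *For all $w\ge1$ and $\varepsilon>0$ there are a constant $\zeta>0$ and a randomized polynomial-time algorithm with the following properties. Given only $u$ and $k$, it always returns a proportional assignment. If the instance is $(w,t)$-structured with $t\le\zeta k$, the expected satisfaction is at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Let $\delta$ be a sufficiently small multiple of $\varepsilon$, and take $\zeta$ from Lemma 2. If $k$ is below the constant required above, try all committees with the flow of Lemma 1.

Otherwise, compute a reserve and start from any proportional assignment of positive satisfaction. In each round, smooth the current assignment. For every scale, find a plan of maximum profit and round it. Keep the best assignment seen so far.

By Lemmas 5 and 6, a round that starts with satisfaction $s$ ends with satisfaction $s'$ such that
$$\mathbb E[\mathrm{OPT}-s']\le(1-\delta)(\mathrm{OPT}-s)+O(\delta^2)\mathrm{OPT}.$$
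After $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ rounds, the expected gap is $O(\delta)\mathrm{OPT}$. ∎

By Proposition 1, the theorem covers all the domains of Section 2. To obtain the guarantee with high probability, run the algorithm repeatedly with $\varepsilon/2$ and apply Markov's inequality. The running time cannot also be polynomial in $1/\varepsilon$ unless NP = RP, since that would solve the Borda problem on SC rankings exactly [20].

## 4 Parameterized algorithms and hardness

Theorem 1 leaves the case $k<t/\zeta$, in which the committee is small. For this case we reduce the number of alternatives.

A set $P$ of voters is *shattered* if there are thresholds $\tau_v$ such that every subset of $P$ equals $\{v\in P:u_{vc}>\tau_v\}$ for some $c$. The *pseudo-dimension* is the largest size of a shattered set. We use Haussler's packing bound [12]: a class of $[0,1]$-valued functions of pseudo-dimension $d$ has at most $e(d+1)(2e/\alpha)^d$ members at pairwise $L_1$-distance at least $\alpha\in(0,1]$, under any probability measure.

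**Lemma 7.** *A $(w,t)$-structured instance has pseudo-dimension at most $3w+2t$.*

*Proof.* Suppose that $3w+2t+1$ voters are shattered. Choose $3w+1$ undeleted ones among them. Every pattern on these is realized by at least $2^{2t}>t$ alternatives, and hence by an undeleted one.

A lowest node of the tree with more than $w$ chosen voters below it has at most $2w$ of them. So some edge has at least $w+1$ chosen voters on each side. Form $w+1$ disjoint pairs across this edge. For each pair, take an undeleted alternative that exceeds the thresholds of exactly that pair among the chosen voters. These alternatives form a shared set, a contradiction. ∎

**Lemma 8.** *For instances of pseudo-dimension at most $d$, a proportional assignment of satisfaction at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $f(d,k,\varepsilon)\cdot|I|^{O(1)}$, for a computable $f$.*

*Proof.* Let $\Lambda$ be the largest sum of $L$ entries in one column of $u$. Then $\Lambda\le\mathrm{OPT}$, and any $L+1$ entries of a column sum to at most $2\Lambda$. Put
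$$\alpha=1/\lceil9k/\varepsilon\rceil,\qquad J=\{\lfloor h\alpha(L+1)\rfloor:h=0,\dots,1/\alpha\}.$$

**Marking.** We run $1/\alpha^2$ stages and maintain thresholds $U_v$, initially zero. In a stage, call $v$ *high* for $c$ if $u_{vc}>U_v$. Sort the high voters of $c$ by decreasing utility. Let $Y(c,j)$ be the first $j$ of them, or all of them if there are fewer. The *signature* of $c$ consists of the numbers
$$\min\{u_{vc},U_v\}\quad(v\in V)\qquad\text{and}\qquad\sum_{v\in Y(c,j)}u_{vc}\quad(j\in J).$$

Choose a maximal set of signatures at pairwise $\ell_1$-distance greater than $\alpha\Lambda/2$. Use them as centers to partition $C$ into clusters of diameter at most $\alpha\Lambda$. Mark $k$ members of each cluster, or all of them if there are fewer. For each $c$ marked in this stage and each $v\in Y(c,L+1)$, replace $U_v$ by $\max\{U_v,2u_{vc}\}$.

The number of clusters is bounded in terms of $d$, $\alpha$ and $\|U\|_1/\Lambda$. To see this, apply Haussler's bound to the functions $\min\{u_{vc},U_v\}/U_v$ under the measure proportional to $U$, if $U\ne0$. They have pseudo-dimension at most $d$. The rest of the signature has at most $1+1/\alpha$ coordinates, all in $[0,2\Lambda]$.

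Each marking increases $\|U\|_1$ by at most $4\Lambda$. By induction over the stages, the number of marked alternatives is bounded in terms of $d,k,\varepsilon$. We try all committees of marked alternatives.

**Correctness.** It suffices to replace a never-marked member $o$ of a proportional assignment by a marked alternative at a loss of at most $9\alpha\,\mathrm{OPT}$. Let $s_v$ be the current utility of $v$.

In stage $i$, the cluster of $o$ has $k$ marked members. One of them, $c_i$, is outside the committee. Suppose that $h$ of the voters assigned to $o$ are high for $o$ in this stage. Take $j\in J$ with $h\le j\le h+\alpha(L+1)$, and put $Y_i=Y(c_i,j)$.

Unassign these $h$ voters and move the other voters of $o$ to $c_i$. Then move to $c_i$ every voter of $Y_i$ who gains by it. Comparing the two signatures bounds the loss by $\alpha\Lambda+E_i$, where
$$E_i=\sum_{v\in Y_i}\min\{s_v,u_{vc_i}\}.$$
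The load of $c_i$ is at most $1+2\alpha$ times the former load of $o$. Dropping the least valuable surplus voters costs at most $4\alpha\Lambda$. We then fill all empty seats arbitrarily.

For a fixed $v$, the values $u_{vc_i}$ at least double between successive stages with $v\in Y_i$. Those that are at most $s_v/\alpha$ therefore sum to at most $2s_v/\alpha$. Each of the others contributes at most $\alpha u_{vc_i}$ to $E_i$. Averaging over the $1/\alpha^2$ stages gives a stage with $E_i\le2\alpha\,\mathrm{OPT}+2\alpha\Lambda$. For this stage, the total loss is at most $9\alpha\,\mathrm{OPT}$. ∎

**Theorem 2.** *Given $w,t,\varepsilon$ and a $(w,t)$-structured instance, a proportional assignment with expected satisfaction at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $f(w,t,\varepsilon)\cdot|I|^{g(w,\varepsilon)}$, for computable $f$ and $g$.*

*Proof.* If $t\le\zeta k$, use Theorem 1. Otherwise $k<t/\zeta$, and Lemmas 7 and 8 apply. ∎

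Approximation is essential here, even when the case $t=0$ is polynomial. The next theorem shows that none of the XP algorithms for alternative deletion in [7] can be improved to FPT, unless FPT = W[1].

**Theorem 3.** *Consider profiles that become both SP and SC after deleting $t$ given alternatives. For approval ballots, it is W[1]-hard with respect to $t$ to decide whether some proportional assignment gives every voter an approved representative. For rankings, the same holds for giving every voter one of their top two alternatives.*

*Proof.* In Multidimensional Subset Sum, we are given $s_1,\dots,s_p,\tau\in\mathbb N^d$ and ask whether some subset of the $s_i$ sums to $\tau$. This is W[1]-hard in $d$, even with unary input [10]. Write $|s|$ for the sum of the coordinates of $s$. Put
$$L=2+\sum_i|s_i|,\qquad \tau_0=\sum_i|s_i|-|\tau|,\qquad k=p+d+1 .$$
We may assume $\tau_0\ge0$.

The alternatives are $g_0,\dots,g_d$ and $a_i,b_i$ for $i\le p$. The voters are as follows.

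- A group $X_i$ contains, for each $j\ge1$, exactly $s_{ij}$ voters approving $\{a_i,g_j\}$.
- A group $Y_i$ contains $L-|s_i|$ voters approving $\{a_i,b_i\}$.
- A group $Z_i$ contains $|s_i|$ voters approving $\{b_i,g_0\}$.
- For each $j\ge0$, there are $L-\tau_j$ *private* voters approving only $g_j$.

There are $kL$ voters. After deleting the $t=d+1$ alternatives $g_j$, the profile is SP along $a_1,b_1,a_2,\dots$ and SC along $X_1,Y_1,Z_1,X_2,\dots$.

If every voter is satisfied, the committee contains all $g_j$ and at least one of $a_i,b_i$ for each $i$. It therefore contains exactly one of each pair. Choosing $a_i$ forces it to represent $X_i\cup Y_i$ and sends $Z_i$ to $g_0$. Choosing $b_i$ forces it to represent $Y_i\cup Z_i$ and sends $s_{ij}$ voters to each $g_j$ with $j\ge1$. So all loads equal $L$ exactly when the $s_i$ with $b_i$ chosen sum to $\tau$.

For rankings, add a dummy alternative for each private voter. Place the pairs $a_i,b_i$ and the dummies far apart on a line. Put $X_i$ at $a_i$, $Y_i$ between $a_i$ and $b_i$, $Z_i$ at $b_i$, and each private voter at its dummy. Perturb to remove ties and rank by distance, which gives an SP and SC profile.

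Insert a voter's approved $g_j$, if any, in first place, and the other $g_j$ last. A dummy is in the top two of only one voter, so it cannot be used, as $L\ge2$. Apart from dummies, the top-two sets are the approval sets above. ∎

Finally, Theorem 1 does not extend from the line to the plane.

**Theorem 4.** *Unless P = NP, there is no PTAS for Monroe satisfaction with voter-dependent utilities in $\{0,\dots,14\}$ that are consistent with Euclidean preferences in the plane. There is no randomized PTAS unless NP = RP.*

*Proof.* Minimum Vertex Cover on cubic graphs is APX-hard [2]. We may assume that no component is $K_4$, so Brooks' theorem gives a proper coloring with colors $0,1,2$ in polynomial time. Take three copies of the graph with cyclically shifted colors. Let the result have vertices $1,\dots,m$, coloring $\chi$, and vertex cover number $k\ge m/2$. We try all values of $k$. Some minimum cover has exactly $k/3$ vertices of color $0$.

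The alternatives are the vertices, and there are $7k$ voters.

- Each vertex $c$ has a private voter with utility $14-6\chi(c)$ for $c$ and $0$ otherwise.
- Each edge $e$ has a voter with utility $\chi(c)+\mathbf 1[c\in e]$ for each $c$.
- The remaining $7k-5m/2$ voters are fillers, with utility $\chi(c)$ for each $c$.

Apart from the terms $\mathbf 1[c\in e]$, each member collects at most $14$. So the satisfaction is at most $14k$ plus the number of covered edges.

The cover above attains $14k+3m/2\le17k$. Give each member its private voter, and each edge voter to a covering endpoint. Members of color $0$ then have at least $k\ge m-k$ free seats, which take the other private voters. The fillers take the rest.

Hence a $(1-\varepsilon)$-approximation leaves at most $17\varepsilon k$ edges uncovered. It yields a vertex cover of size at most $(1+17\varepsilon)k$.

For the embedding, fix pairwise nonparallel rational unit vectors $e_0,e_1,e_2$ with unit normals $f_0,f_1,f_2$. Let $\Delta$ be a large constant multiple of $m$. Place $c$ and its private voter at
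$$c\,e_{\chi(c)}+(3-\chi(c))\,\Delta\, f_{\chi(c)} .$$
Place the fillers at the origin. Place the voter of edge $\{c,c'\}$ at the point $p$ with $\langle p,e_{\chi(c)}\rangle=c$ and $\langle p,e_{\chi(c')}\rangle=c'$.

Edge voters and fillers lie within $O(m)$ of the origin, so higher colors are closer to them. Each endpoint of an edge is the unique closest alternative of its color to that edge's voter. Thus the utilities are consistent with the distances. ∎

## 5 Conclusion and open questions

On SP and SC preferences, and on all instances of bounded sharing width, the Monroe quotas do not prevent approximating the optimal satisfaction to any fixed accuracy. Three questions remain. First, can the scheme be made deterministic, with a polynomial degree independent of $\varepsilon$? Second, does plain local search with swaps of constant size give the same guarantee? Third, the utilities in Theorem 4 are voter-dependent and take more than two values. Is there a PTAS in the plane for approval or Borda scores?
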